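# Align-and-Add: Aggregate Functions That Cost More Than Sums in a One-Round, Single-Job Shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded aggregated MapReduce (CAMR) handles every associative and commutative reduce operation by coding across many jobs. For sums, gradient coding delivers each result at the same cost within one job. We ask whether this is possible for every associative and commutative operation, and show that it is not when the shuffle is one round of fixed-length messages. On the symmetric placement with fixed replication $r$ and many servers, we construct an operation for which delivering one output function forces almost every server to send almost a full value. This is asymptotically $r$ times the cost of a sum, and plain combiners match it. On the CAMR placement with $k\ge3$ owners per job, another operation has an excess cost of $\Omega(1/k^2)$ at small error probability, even when any number of functions of the job are coded together. Both converses cover nonlinear and randomized codes, and both use the polynomial Freiman–Ruzsa theorem.

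## I. Introduction

A MapReduce cluster [1] can spend much of its running time moving intermediate values between servers. When the reduce operation is associative and commutative, a server can merge its values with a *combiner* before sending them. When subfiles are replicated, the servers can also send coded packets [2].

Li, Maddah-Ali and Avestimehr [3] used both techniques at once. Konstantinidis and Ramamoorthy [4], [5] reached the same load with far fewer jobs in their CAMR scheme. CAMR is stated for arbitrary *aggregate functions*, meaning associative and commutative ones such as the sum and the maximum. It can be this general because it treats partial aggregates as opaque strings and XORs those of different jobs.

CAMR stores each job on $k$ owners. It spends $k/(k-1)$ values to deliver one result to a server that does not own the job. This is exactly the fractional covering number of the job's placement. For sums, the same cost is attainable within a single job by gradient coding [6]–[8], which relies on subtraction. Can every aggregate function be delivered at that cost within a single job?

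### A. Main contributions of this work

We answer this question in the negative for one-round shuffles with fixed-length messages. Costs are in units of one intermediate value.

- **Coding can be useless (Theorem 2).** Place one subfile on each $r$-subset of $K$ servers. A sum costs $K/r$ and combiners cost $K-r+1$. We construct an aggregate function, depending on $K$ and $r$, for which every code delivering one output function costs $(1-O(r^2/\log K))K$.
- **The answer is negative on the CAMR placement too (Theorem 3).** For each $k\ge3$, some aggregate function costs at least $k/(k-1)+c/k^2$ per output function at small error probability. This holds however many functions of the job are coded jointly. On large clusters, CAMR therefore strictly beats every such scheme that handles jobs separately.
- **Familiar operations do code well (Theorem 1).** Allow shared randomness and many output functions. Then the maximum of long words approaches the cost of a sum on every placement. Any fixed finite operation comes within a factor $O(\log r)$ of that cost on the symmetric placement, with a constant that depends on the operation.

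The hard operations add vectors that are each recorded in their own coordinate system. A server can align and add the vectors it holds, but the servers cannot all agree on one coordinate system.

Section II gives the model and Section III the construction. Section IV analyzes the load, and Section V compares it with earlier work.

## II. Problem Formulation

Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Definition 1.** An *aggregator* is a finite commutative monoid $(S,\oplus)$ with $|S|\ge2$. Its values have size $B=\log|S|$ bits.

Consider one job with $N$ subfiles on $K$ servers. Subfile $n$ is stored on a nonempty set $R_n\subseteq[K]$, and each server in $R_n$ maps it to the value $\nu_n\in S$. A reducer that stores nothing of the job needs $\nu_1\oplus\dots\oplus\nu_N$.

**Definition 2.** In a *scheme*, each server $i$ sends one message $M_i$ of a fixed length of $\lambda_i$ bits. The message is an arbitrary function of $(\nu_n:i\in R_n)$ and of a random seed known to everyone. The scheme has *error* $\varepsilon$ if, on every input, the reducer is correct with probability at least $1-\varepsilon$. Its *cost* is $\sum_i\lambda_i/B$. The least cost is denoted $\mathrm{cost}_\varepsilon(S)$.

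Apart from the seed and the error, these are the encoders of [3]. Coding $\ell$ output functions jointly is the same problem for the aggregator $S^\ell$. We write
$$\mathrm{cost}_\infty(S)=\lim_{\varepsilon\to0}\ \limsup_{\ell\to\infty}\ \mathrm{cost}_\varepsilon(S^\ell).$$

**Definition 3.** A *fractional cover* is a vector $w\in[0,1]^K$ with $\sum_{i\in R_n}w_i\ge1$ for all $n$. The minimum of $\sum_iw_i$ is $\tau^*$. The minimum over $0/1$ covers is $\tau$.

Combiners achieve cost $\tau$: assign each subfile to a server of a minimum cover, and let each such server send one partial aggregate. We ignore the rounding of $B$ when quoting the cost of combiners or of CAMR.

Conversely, take $\nu_n$ uniform and all other values equal to the identity. Fano's inequality gives $\sum_{i\in R_n}\lambda_i\ge(1-\varepsilon)B-1$. Applying this to $S^\ell$ yields
$$\tau^*\le \mathrm{cost}_\infty(S)\le\tau .$$

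The *symmetric placement* $\mathrm{Sym}(K,r)$ of [2] has one subfile for each $r$-subset of $[K]$. It has $\tau^*=K/r$ and $\tau=K-r+1$.

CAMR splits a job into $k$ batches, and owner $i$ stores all but batch $i$. A batch is equivalent to one subfile: its values can be merged, and all but one can be set to the identity. A CAMR job is therefore placed as $\mathrm{Sym}(k,k-1)$, with $\tau^*=k/(k-1)$ and $\tau=2$.

**Example 1.** Let $k=3$ and let $\oplus$ be bitwise XOR. Split each $\nu_n$ into halves $(y_n,z_n)$. The owners send
$$M_1=y_2+z_2+y_3,\qquad M_2=y_1+z_1+z_3,\qquad M_3=y_1+z_2 .$$
The result is $(M_1+M_3,\ M_2+M_3)$, and the cost is $3/2$. This code needs all three owners to split the values in the same way.

## III. Description of the Align-and-Add Aggregators

Let $b=2\cdot3^{j-1}$ with $j\ge2$, and let $V=\mathbb F_{2^b}$. The order of $2$ modulo $3^j$ is $b$. Hence $V$ contains the group $\Gamma$ of $3^j$-th roots of unity, and $\Gamma$ spans $V$ over $\mathbb F_2$. Note that $|\Gamma|=3b/2$ is small.

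All subspaces below are over $\mathbb F_2$. The only $\Gamma$-invariant subspaces of $V$ are $0$ and $V$.

The group $\Gamma^\ell$ acts coordinatewise on $V^\ell$. Its invariant subspaces are the *coordinate subspaces* $\{x:x^F=0\}$, where $x^F$ is the restriction of $x$ to $F\subseteq[\ell]$. Indeed, if $h$ differs from $1$ in just one coordinate, then $hx-x$ isolates that coordinate of $x$.

### A. The operation

**Definition 4.** A *label system* is a finite nonempty set with a $\Gamma$-action and a reflexive, symmetric, $\Gamma$-invariant relation $\sim$ such that
$$a\sim a'\ \text{ and }\ a\sim ha'\quad\Longrightarrow\quad h=1. \tag{1}$$
A *clique* is a nonempty set of pairwise related labels.

This is a regular covering graph in the sense of voltage graph theory [14].

The associated *align-and-add aggregator* consists of an identity, an absorbing element $\infty$, and the $\Gamma$-orbits $[X,x]$ of pairs formed by a clique $X$ and a vector $x\in V$. We set
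$$[X,x]\oplus[X',x']=[X\cup hX',\ x+hx']$$
if $X\cup hX'$ is a clique for some $h\in\Gamma$. Otherwise the result is $\infty$.

**Lemma 1.** This defines an aggregator with $b\le B\le b+\log(\#\text{cliques}+2)$. Inputs of the form $\nu_n=[\{a_n\},x_n]$ have two properties.

1. They do not change when all $a_n$ and $x_n$ are multiplied by the same $h\in\Gamma$.
2. If the $a_n$ form a clique, then the labels and the aggregate determine $\sum_nx_n$.

*Proof.* By (1), the aligning element $h$ is unique. The operation is therefore well defined and commutative. Under either bracketing, a sum of three orbits differs from $\infty$ exactly when they have representatives whose union is a clique. It then equals $[X\cup X'\cup X'',x+x'+x'']$, which proves associativity.

Again by (1), $hX=X$ forces $h=1$. So $X$ and $[X,x]$ determine $x$. The remaining claims follow. ∎

### B. Two label systems

**Example 2 (pair labels).** Given $N$ subfiles, a label is a pair $(n,g)$ with $n\in[N]$ and $g\in\Gamma^N$. The group multiplies all entries of $g$. Distinct labels $(n,g)$ and $(n',g')$ are related if $n\ne n'$ and $g(n')=g'(n)$. Condition (1) holds. A clique has at most one label for each $n$, so $B=b+O(N^2\log b)$.

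**Example 3 (path labels).** The labels are $\Gamma\cup(\Gamma\times\Gamma\times\{1,2\})$, and the group multiplies every $\Gamma$-entry. Besides equality, the relations are the edges of the paths
$$g\ \sim\ (g,g',1)\ \sim\ (g,g',2)\ \sim\ g' .$$
The action is free, and the labels related to any given label lie in distinct orbits. Thus (1) holds. Cliques have at most three labels, so $B=b+O(\log b)$.

### C. Rigidity

For distributions $P,P'$ on a finite $\mathbb F_2$-vector space, the entropic Ruzsa distance is
$$d(P,P')=H(P*P')-\tfrac12H(P)-\tfrac12H(P'),$$
where $*$ is convolution. It is symmetric, obeys the triangle inequality, and satisfies $|H(P)-H(P')|\le2d(P,P')$; see [10]. It is unchanged by translating either argument, or by applying one invertible linear map to both. We identify a subspace with the uniform distribution on it.

We use the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [10, Theorem 1.8] in this form: *for every $P$ there is a subspace $W$ with $d(P,W)\le6\,d(P,P)$.* The following consequence is proved in the Appendix.

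**Lemma 2.** Let $P,P'$ be independent, identically distributed random distributions on $V^\ell$. Let $h\in\Gamma^\ell$ be uniform and independent of them. If $\mathbb E\,d(P,hP')\le\Delta$, then some fixed coordinate subspace $U$ satisfies $\mathbb E\,d(P,U)\le40\Delta$.

## IV. Communication Load Analysis

### A. Aggregators that code well

**Theorem 1.** Fix any placement on $K$ servers.

(a) If $S$ is a group, then $\mathrm{cost}_\infty(S)=\tau^*$.

(b) If $S$ is totally ordered and $\oplus=\max$, then $\mathrm{cost}_\infty(S)\le\tau^*+K/B$.

(c) For every $S$ and every fractional cover $w$, we have $\mathrm{cost}_\infty(S)\le c_S\sum_iw_i\log(e/w_i)$, where $c_S$ depends only on $S$. On $\mathrm{Sym}(K,r)$ this gives $c_S(K/r)\log(er)$.

Part (a) is gradient coding [7], [8] with unequal message lengths, and we include it for completeness. The proofs are in the Appendix.

### B. The symmetric placement

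**Theorem 2.** For all $K\ge r\ge2$ and $0<\delta<1$ there is an aggregator $S$ with the following property. In every scheme for one output function on $\mathrm{Sym}(K,r)$ with error $1/3$, all but at most $2^{O(r^2/\delta)}$ servers send at least $(1-\delta)B$ bits. The implied constant is absolute.

Taking $\delta$ to be a large multiple of $r^2/\log K$ gives
$$\mathrm{cost}_{1/3}(S)\ge\big(1-O(r^2/\log K)\big)K .$$

The proof tracks the uncertainty about a partial sum as messages are withheld one at a time. Rigidity forces this uncertainty to stay near $0$ or near $b$. A short message cannot account for the jump between the two.

*Proof.* Use the pair labels, and index the subfiles by the $r$-sets $R$. Choose $b$ so large that $(1-\delta)B\le(1-\delta/2)b$. Call server $i$ *light* if $\lambda_i\le(1-\delta/2)b$.

Put $T=\lceil403r^2/\delta\rceil$. Suppose, for a contradiction, that at least $r+(2r+1)2^T$ servers are light. All sets $A,C,C_j$ below consist of light servers.

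**Step 1: The input distribution.** Let $\omega$ consist of independent uniform variables $x_R\in V$ and $g_{RR'}=g_{R'R}\in\Gamma$. Subfile $R$ has vector $x_R$ and label $(R,(g_{RR'})_{R'})$. These labels form a clique. Fix a seed for which the error under this distribution is at most $1/3$.

Say that server $i$ *sees* $x_R$ if $i\in R$, and sees $g_{RR'}$ if $i\in R\cup R'$. Each variable is seen by at most $2r$ servers. The message $M_i$ depends only on the variables that $i$ sees, and $M_i(h\omega)=M_i(\omega)$ by Lemma 1.

For $\Omega\subseteq[K]$, let $Y_\Omega=\sum_{R\subseteq\Omega}x_R$. Let $Z_\Omega$ consist of all the $g$-variables and all $x_R$ with $R\not\subseteq\Omega$.

For disjoint $A,C$, write $M_C=(M_i)_{i\in C}$. Let $P_{A,C}(\omega)$ be the conditional law of $Y_{A\cup C}$ given the values of $(M_C,Z_{A\cup C})$ at $\omega$. It depends only on variables seen by servers in $C$, and $P_{A,C}(h\omega)=hP_{A,C}(\omega)$. Put
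$$u(A,C)=\mathbb E\,H(P_{A,C})/b\in[0,1].$$

**Step 2: Four properties of $u$.**

(i) $u(\emptyset,C)\le1/2$. Indeed, $Z_C$ determines the labels, all messages from outside $C$, and $Y_{[K]}-Y_C$. Lemma 1 and Fano's inequality give $u(\emptyset,C)\le1/3+1/b$.

(ii) $u(A,C)=1$ if $|A|=r$. No server in $C$ sees the uniform summand $x_A$.

(iii) $u(A\cup\{i\},C)\le u(A,C\cup\{i\})+1-\delta/2$ for a light $i\notin A\cup C$. The two entropies differ only in the conditioning on $M_i$.

(iv) If $|A|<r$ and $A,C,C'$ are disjoint, then
$$\mathbb E\,H(P_{A,C}*P_{A,C'})\le b\,u(A,C\cup C').$$

To prove (iv), consider the two blocks $(x_R)_{R\subseteq A\cup C}$ and $(x_R)_{R\subseteq A\cup C'}$. They are disjoint because $|A|<r$. Servers in $C$ do not see the second block, and servers in $C'$ do not see the first.

Condition on $M_C$, $M_{C'}$ and all variables outside the blocks. Then $Y_{A\cup C}$ and $Y_{A\cup C'}$ are independent, with laws $P_{A,C}$ and $P_{A,C'}$. Their sum is $Y_{A\cup C\cup C'}$ up to a known shift. This conditioning includes the one that defines $u(A,C\cup C')$, so (iv) follows. In particular, $u(A,C)$ is nondecreasing in $C$.

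**Step 3: A stable scale.** Let $\bar u(a,m)$ be the mean of $u(A,C)$ over disjoint sets of sizes $a$ and $m$. The sum $\sum_{a=0}^{r-1}\bar u(a,m)$ lies in $[0,r]$ and is nondecreasing in $m$. So for some $m\in\{1,2,4,\dots,2^{T-1}\}$, the numbers $\eta_a=\bar u(a,2m)-\bar u(a,m)$ satisfy
$$\sum_{a=0}^{r-1}\eta_a\le r/T. \tag{2}$$

**Step 4: The value of $u$ is near $0$ or $1$.** Fix $a<r$. Draw disjoint sets $A,C_1,\dots,C_{2r+1}$ uniformly, with $|A|=a$ and $|C_j|=m$. Write $P_j=P_{A,C_j}$ and $P_{2r+2}=P_1$, and put
$$\Delta=\sum_{j=1}^{2r+1}\mathbb E_\omega\, d\big(P_j(\omega),P_{j+1}(\omega)\big).$$
By (iv), the mean of $\Delta$ over the sets is at most $(2r+1)b\,\eta_a$.

Now fix the sets. Each variable is seen by at most $2r$ servers, so we can give it an index $j$ such that no server in $C_j$ sees it.

Let $\omega'$ be an independent copy of $\omega$, and let $h\in\Gamma$. For $j=1,\dots,2r+1$ in turn, replace the variables of index $j$ by those of $h\omega'$. Every intermediate state has the law of $\omega$, and the $j$-th replacement leaves $P_j$ unchanged. Switching from $P_j$ to $P_{j+1}$ after that replacement, the triangle inequality gives
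$$\mathbb E\,d\big(P_1(\omega),hP_1(\omega')\big)\le\Delta .$$

By Lemma 2 with $\ell=1$, the number $b\,u(A,C_1)$ is within $80\Delta$ of $0$ or $b$. Write $\|u\|=\min(u,1-u)$. Averaging over the sets,
$$\mathbb E\,\|u(A,C_1)\|\le80(2r+1)\,\eta_a. \tag{3}$$

**Step 5: The jump.** Draw distinct light servers $i_1,\dots,i_r$ and a disjoint $m$-set $C$ uniformly. Put $A_a=\{i_1,\dots,i_a\}$ and $u_a=u(A_a,C)$. For $a<r$ put
$$\gamma_a=u(A_a,C\cup\{i_{a+1}\})-u_a .$$
Monotonicity gives $\gamma_a\ge0$ and $\mathbb E\gamma_a\le\eta_a$.

By (i) and (ii), some $a<r$ has $u_a\le1/2<u_{a+1}$. For this $a$, property (iii) gives
$$1-\|u_a\|-\|u_{a+1}\|=u_{a+1}-u_a\le1-\delta/2+\gamma_a .$$
Since $\|u_r\|=0$, every outcome satisfies $\delta/2\le\sum_{a<r}(\|u_a\|+\gamma_a)$. Taking expectations and using (2) and (3),
$$\delta/2\le(160r+81)\,r/T\le201r^2/T<\delta/2 .$$
This is a contradiction. ∎

### C. The CAMR placement

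Theorem 2 says nothing about $\mathrm{Sym}(k,k-1)$, where the replication is almost the number of servers. There we prove a smaller gap, which also survives joint coding of many functions.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every $k\ge3$, the path-label aggregator $S$ with $b$ sufficiently large satisfies, on $\mathrm{Sym}(k,k-1)$,
$$\mathrm{cost}_\varepsilon(S^\ell)\ \ge\ \frac{k}{k-1}+\frac{c}{k^2}\qquad\text{for all }\ell\ge1\text{ and }\varepsilon\le c/k^2 .$$

The proof is in the Appendix.

## V. Comparison With Other Schemes

**CAMR.** The full scheme [4] runs $J=q^{k-1}$ jobs on $K=kq$ servers. Each job has $Q$ output functions, shared equally among the servers. The load is the number of transmitted bits divided by $JQB$. For every aggregator, CAMR achieves
$$L_{\rm CAMR}=\frac1K\cdot\frac{k}{k-1}+\frac{K-k}{K}\cdot\frac{k}{k-1}.$$
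The first term is stage 1, which serves the owners within each job. The second is stages 2 and 3, which serve the non-owners. Stage 2 mixes different jobs.

Call a one-round, fixed-length shuffle *job-by-job* if each job is encoded and decoded using only its own values and messages.

**Corollary 1.** Consider job-by-job shuffles on the CAMR placement with $k\ge3$.

(a) As $Q/K\to\infty$, they approach the load $L_{\rm CAMR}$ for groups. For the maximum they approach a load of at most $L_{\rm CAMR}+k/B$, with vanishing error.

(b) Let $q>1+2k/c$. For the aggregator of Theorem 3, every such shuffle with error at most $c/k^2$ per job has load strictly above $L_{\rm CAMR}$, for every $Q$ divisible by $K$.

*Proof.* For (a), keep stage 1 and serve the non-owners by Theorem 1.

For (b), set all values of the owners' functions to the identity. The messages of a job then form a scheme for $S^\ell$ with $\ell=(K-k)Q/K$. By Theorem 3, the load is at least
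$$\frac{K-k}{K}\left(\frac{k}{k-1}+\frac{c}{k^2}\right).$$
This exceeds $L_{\rm CAMR}$ because $(K-k)c/k^2=(q-1)c/k>2$. ∎

**Combiners and gradient coding.** The table shows costs on $\mathrm{Sym}(K,r)$ for fixed $r\ge2$ and large $K$.

| Aggregator | Setting | Cost |
|---|---|---|
| Any | combiners [1] | $K-r+1$ |
| Sum | many functions [7], [8] | $K/r$ |
| Maximum | many functions | at most $K/r+K/B$ |
| Any fixed $S$ | many functions | at most $c_S(K/r)\log(er)$ |
| Pair labels | one function, best code | $(1-o(1))K$ |

The factor $r$ between the last row and the sum is the largest possible. When every subfile has at most $r$ copies, rounding a fractional cover at the threshold $1/r$ gives $\tau\le r\tau^*$.

**Two rounds.** The restriction to one round is necessary. In a first round, the servers can announce the orbit of each subfile's clique, or that its value is the identity or $\infty$. For either label system this takes $o(b)$ bits. Either the result is then known, or all servers can select the same aligned representatives. Theorem 1(a), with the group $\mathbb F_2$ and $\ell=b$, completes the delivery at total cost $\tau^*+o(1)$ as $b\to\infty$.

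**Other converses.** Work on arbitrary placements [8], [9] concerns linear computations. The closest converse we know is due to Sun [11]. He uses confusability and the Plünnecke–Ruzsa inequality to show that the cut-set bound can be unattainable, for three users with linearly dependent observations. The gap there is a factor of at most $4/3$.

The placement $\mathrm{Sym}(k,k-1)$ is the simultaneous number-on-the-forehead model [12]. Products in a fixed monoid were studied for number-on-the-forehead protocols in [13]. Commutative monoids have bounded complexity in that setting, whereas we measure the cost relative to $\log|S|$.

**Limitations.** Our converses concern fixed placements and specially built aggregators. Theorem 2 treats one output function, and we have not proved that its factor $r$ survives joint coding of many functions. We also do not know whether the gap in Theorem 3 has the right order.

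## References

[1] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," *Commun. ACM*, 2008.

[2] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, 2018.

[3] S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "Compressed coded distributed computing," *ISIT*, 2018, arXiv:1805.01993.

[4] K. Konstantinidis and A. Ramamoorthy, "CAMR: Coded aggregated MapReduce," *ISIT*, 2019, arXiv:1901.07418.

[5] K. Konstantinidis and A. Ramamoorthy, "Resolvable designs for speeding up distributed computing," arXiv:1908.05666.

[6] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[7] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[8] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589.

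[9] Z. Zhang, K. Wan, M. Cheng, S. Shao, and G. Caire, "Distributed linearly separable computation with arbitrary heterogeneous data assignment," arXiv:2601.10177.

[10] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025, arXiv:2311.05762.

[11] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023.

[12] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam, "Communication complexity of simultaneous messages," *SIAM J. Comput.*, 2003.

[13] J.-F. Raymond, P. Tesson, and D. Thérien, "An algebraic approach to communication complexity," *ICALP*, 1998.

[14] J. L. Gross and T. W. Tucker, *Topological Graph Theory*. Wiley, 1987.

[15] F. O. Wagner, "Almost invariant families," *Bull. London Math. Soc.*, 1998.

[16] D. Kazhdan and A. Polishchuk, "Almost invariant subspaces and operators," preprint, 2021.

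## Appendix

### Proof of Lemma 2

Fix a value $P_0$ of $P'$ with $\mathbb E\,d(P,hP_0)\le\Delta$. The triangle inequality through $P$ gives
$$d(P_0,P_0)\le2\Delta,\qquad \mathbb E_h\,d(P_0,hP_0)\le2\Delta .$$
By [10], some subspace $W$ has $d(P_0,W)\le12\Delta$. Hence $\mathbb E_h\,d(W,hW)\le26\Delta$.

An almost invariant subspace is known to be close to an invariant one [15], [16]. We prove the averaged form needed here. For a subspace $U$, let
$$\Phi(U)=\mathbb E_h\,d(hW,U)=\mathbb E_h\dim(hW+U)-\tfrac12\dim W-\tfrac12\dim U .$$
Then $\Phi(U+U')+\Phi(U\cap U')\le\Phi(U)+\Phi(U')$. So the minimizers of $\Phi$ are closed under sums, and there is a unique largest minimizer $U$.

Since $\Phi$ is $\Gamma^\ell$-invariant, so is $U$. Thus $U$ is a coordinate subspace, and
$$d(W,U)=\Phi(U)\le\Phi(W)\le26\Delta .$$
It follows that $d(hP_0,U)=d(P_0,U)\le38\Delta$ for every $h$. Therefore $\mathbb E\,d(P,U)\le39\Delta$. ∎

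### Proof of Theorem 1

Fix a fractional cover $w$, and take it optimal in (a) and (b).

(a) Let $G_i$ be a uniformly random matrix over $\mathbb Z_{|S|}$ with $\ell$ rows and $\lceil w_i\ell\rceil+s$ columns, where $2^s>N|S|$. The concatenation $(G_i)_{i\in R_n}$ has at least $\ell+s$ columns. Modulo a prime $p$ dividing $|S|$, its rows are dependent with probability at most $p^{-s}$.

By the union bound, we can choose the $G_i$ so that every concatenation has full row rank modulo every such prime. Each then has a right inverse, so there are matrices $E_{i,n}$ with $\sum_{i\in R_n}G_iE_{i,n}=I$. Server $i$ sends $M_i=\sum_{n:\,i\in R_n}E_{i,n}\nu_n$. The reducer computes $\sum_iG_iM_i=\sum_n\nu_n$. The cost tends to $\sum_iw_i$.

For (b) and (c), the seed *designates* one server of $R_n$, independently for each subfile $n$ and each output function. Server $i$ is designated with probability $w_i/\sum_{j\in R_n}w_j\le w_i$.

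(b) For each function, a server finds its subfile of largest value, breaking ties by index. It reports that value only if it is designated for that subfile. The subfile that wins globally also wins at every server that stores it. So the largest report is the maximum.

By Hoeffding's inequality, on every input, server $i$ makes at most $(w_i+o(1))\ell$ reports with probability $1-o(1)$. We count an overflow as an error. The reports and their positions fit in $(w_i+o(1))\ell B+\ell$ bits.

(c) Choose $t\ge1$ such that the $t$-fold sum of every $s\in S$ is idempotent. For one function, let $n_s$ be the number of subfiles with value $s$. The aggregate is determined by the numbers $n_s\bmod t$ and $\min(n_s,t)$.

The residues are a sum in the group $\mathbb Z_t^{S}$. By (a), server $i$ spends $(w_i+o(1))|S|\log t$ bits per function on them.

For the truncated counts, each server takes its first $t$ subfiles of each value $s$, or all of them if it has fewer. It reports those for which it is designated. No subfile is reported twice, and the globally first $\min(n_s,t)$ subfiles of value $s$ are all reported. The number of reports of $s$ therefore determines $\min(n_s,t)$.

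The reports of server $i$ form a binary string of length $t|S|\ell$. With probability $1-o(1)$, its density is at most $w_i+o(1)$. Such a string can be encoded in $t|S|\ell\,(w_i\log(e/w_i)+o(1))$ bits. ∎

### Proof of Theorem 3

Fix a scheme for $S^\ell$ with error $\varepsilon\le1/4$, in which server $n$ lacks batch $n$. Put $D=\ell b$ and $\varphi=\varepsilon D+1\le D/2$.

A *labeling* gives each batch one label per function, so that the labels of each function form a clique. The batches carry independent uniform vectors $x_1,\dots,x_k\in V^\ell$. Let $Y=\sum_nx_n$ and $M=(M_1,\dots,M_k)$. All entropies and laws are conditioned on the seed, and all expectations include it.

For any fixed labeling, Lemma 1 and Fano's inequality give $H(Y|M)\le\varphi$. Also, $M_n$ is independent of $Y$. Hence
$$0\le H(M\mid Y,M_n)=H(M)-H(M_n)+H(Y|M)-D\le\sigma_n, \tag{4}$$
where $\sigma_n=\sum_{i\ne n}\lambda_i-D+\varphi$. Let $\sigma$ be the mean of the $\sigma_n$, so that
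$$\sum_i\lambda_i=\frac{k}{k-1}\,(D-\varphi+\sigma). \tag{5}$$
Renumber so that $\sigma_1+\sigma_2+\sigma_3\le3\sigma$. We will show that $D=O(k^2\sigma)$. All implied constants are absolute.

**Step 1: The servers define nearly the same distribution.** Fix a labeling, and let $z=(x_3,\dots,x_k)$. Let $P_n$ be the conditional law of $x_1$ given $(M_n,x_1+x_2,z)$, or equivalently given $(M_n,Y,z)$.

Up to translation, $P_n$ does not depend on the labels or the vector of batch $n$. This is clear for $n\ge3$. For the other two, $P_2$ is the law of $x_1$ given $(M_2,z)$, and $P_1$ is a translate of the law of $x_2$ given $(M_1,z)$.

Given $z$, the pairs $(x_1,M_2)$ and $(x_2,M_1)$ are independent. Therefore
$$\begin{aligned}\mathbb E\,H(P_1*P_2)&=H(Y\mid M_1,M_2,z)\\&=D-H(M_2|z)+H(M_2\mid Y,M_1,z)\\&\le\mathbb E\,H(P_2)+\sigma_1 .\end{aligned}$$
Together with the symmetric inequality, this gives $\mathbb E\,d(P_1,P_2)\le(\sigma_1+\sigma_2)/2$.

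Let $\tilde P$ be $P_1$ evaluated at the same $z$ and fresh $x_1,x_2$. Then $\mathbb E\,d(P_2,\tilde P)=\mathbb E\,d(P_2,P_1)$.

Let $P_*$ be the law of $x_1$ given $(M,Y,z)$. By (4), passing from $P_n$ to $P_*$ lowers each of $\mathbb E H(P_n)$ and $\mathbb E H(P_n*\tilde P)$ by an amount in $[0,\sigma_n]$. So
$$|\mathbb E\,d(P_n,\tilde P)-\mathbb E\,d(P_*,\tilde P)|\le\sigma_n .$$
Apply this for $n$ and for $2$, and use the triangle inequality through $\tilde P$:
$$\mathbb E\,d(P_n,P_2)\le2\,\mathbb E\,d(P_2,\tilde P)+\sigma_2+\sigma_n\le6\sigma+\sigma_n. \tag{6}$$

**Step 2: This distribution is nearly invariant.** Start from the *base labeling*, in which all labels equal $1\in\Gamma$. Fix $h\in\Gamma^\ell$ and an independent copy $x'$ of $x$. Make three sweeps over $n=1,\dots,k$, changing one batch at a time.

1. In the first sweep, give function $f$ the label $(1,h_f,1)$, and replace $x_n$ by $hx'_n$.
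2. In the second sweep, give it the label $(1,h_f,2)$.
3. In the third sweep, give it the label $h_f$.

Every intermediate state is a labeling with uniform vectors. A change of batch $n$ preserves $P_n$ up to translation. By (6), it moves $P_2$ by an expected distance of at most $2(6\sigma+\sigma_n)$.

By Lemma 1, the final value of $P_2$ is $hP_2(x')$, where $P_2(x')$ is computed in the base labeling. Summing over the $3k$ changes,
$$\mathbb E\,d\big(P_2(x),hP_2(x')\big)\le42k\sigma .$$

From now on we use the base labeling. Apply Lemma 2 for each seed. We obtain a set $F_{12}\subseteq[\ell]$, depending only on the seed, and the subspace $U=\{v:v^{F_{12}}=0\}$. Together with (6), this gives $\mathbb E\,d(P_n,U)=O(k\sigma)$ for $n=1,2,3$.

For a random vector $v$ with law $P$,
$$2d(P,U)=H(v^{F_{12}})+\big(\dim U-H(v\mid v^{F_{12}})\big).$$
Taking $P=P_n$ and averaging gives, for $n=1,2,3$,
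$$H(x_1^{F_{12}}\mid M_n,x_1+x_2,z)+H(M_n\mid x_1^{F_{12}},x_1+x_2,z)=O(k\sigma). \tag{7}$$
Here $x_1^{F_{12}}$ may be replaced by $x_2^{F_{12}}$, since $x_1+x_2$ is given. The same argument for the other two pairs in $\{1,2,3\}$ gives sets $F_{13}$ and $F_{23}$. We write $F_{ji}=F_{ij}$.

**Step 3: The three sets are incompatible.** Condition also on $x_4,\dots,x_k$. Let $\approx$ and $\lesssim$ denote relations up to an additive $O(k\sigma)$, with set sizes averaged over the seed. Removing independent variables from the conditioning in (7) yields two statements.

(A) If $\{i,j,l\}=\{1,2,3\}$, then $H(x_i^{F_{ij}}\mid M_j,x_l)\approx0$ and $H(M_j\mid x_i^{F_{ij}},x_l)\approx0$. In particular, $b|F_{ij}|\lesssim\lambda_j$.

(B) $H(x_2^{F_{23}}\mid M_1,x_2+x_3)\approx0$.

Given all vectors except $x_2$, the messages other than $M_2$ determine $x_2$ up to $\varphi$ bits. Using this and then (A),
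$$\lambda_1+\lambda_3-\sigma_2\le H(M_1,M_3\mid x_1,x_3)\lesssim b\,|F_{12}\cup F_{23}| .$$
Since $b|F_{12}|\lesssim\lambda_1$ and $b|F_{23}|\lesssim\lambda_3$, we get
$$b|F_{12}\cap F_{23}|\approx0,\qquad b|F_{23}|\approx\lambda_3 .$$
Exchanging the indices $2$ and $3$ gives $b|F_{13}\cap F_{23}|\approx0$.

Now let $G=(x_2^{F_{12}},x_3^{F_{13}})$. The message $M_1$ is a function of $x_2$ and $x_3$, which are independent given $G$. By (A),
$$H(M_1|G)\le H(M_1\mid x_2,G)+H(M_1\mid x_3,G)\approx0 .$$
Combining this with (B),
$$b\,|F_{23}\setminus(F_{12}\cup F_{13})|=H(x_2^{F_{23}}\mid G,x_2+x_3)\approx0 .$$
Thus $b|F_{23}|\approx0$, and so $\lambda_3=O(k\sigma)$.

**Step 4: Conclusion.** By (5) and the definition of $\sigma_3$,
$$\lambda_3=\frac{D-\varphi+\sigma}{k-1}+\sigma-\sigma_3\ge\frac{D}{2k}-3\sigma .$$
Hence $\sigma\ge c_0D/k^2$ for an absolute constant $c_0\in(0,1]$. By (5), the cost of the scheme is at least
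$$\frac{k}{k-1}\cdot\frac bB\left(1+\frac{c_0}{k^2}-\varepsilon-\frac1b\right).$$
Since $b/B\to1$ as $b\to\infty$, the theorem holds with $c=c_0/4$ once $b$ is large enough in terms of $k$. ∎
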